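\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Hstr}{H_0^{\mathrm{str}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{condR}{Condition R}

\title{The training sample is a validation sample up to one scalar: a Hosmer--Lemeshow test for any convex penalty in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A penalized logistic model is usually checked on the data that produced it. Shrinkage invalidates the Hosmer--Lemeshow test in that setting, and the correction of Ebrahim (2026) is justified only in fixed dimension and for a smooth penalty chosen in advance. We remove these restrictions for Gaussian predictors with unknown covariance. For any convex penalty and any number of predictors, provided the fit is non-degenerate, we prove a central limit theorem for the empirical distribution of fitted values and outcomes. Apart from one unknown scalar, it fluctuates like that of an independent validation sample of the same size. The proof rests on an exact finite-sample representation in which the penalty, the dimension and the covariance affect only a mixing distribution. The theorem yields a grouped goodness-of-fit test with a chi-squared limit and root-$n$ power, computed from one fit. It needs no sparsity, sample splitting or bootstrap. It covers the lasso, separable data, $p>n$, and cross-validation over a finite grid with near-ties broken at random. It also gives root-$n$ confidence intervals for the calibration curve that the fitted model will have on new patients.
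\end{abstract}

\section{Introduction}\label{sec:intro}

A diagnostic model is often built from a few hundred patients and dozens or thousands of measurements. None of the patients can be spared for validation, and the likelihood may have no maximum. The analyst adds a ridge or lasso penalty, tunes it by cross-validation, and then asks of the same data whether the model fits.

The customary answer is the test of \citet{hosmer1980}. \citet{ebrahim2026} showed that this answer is wrong after shrinkage: in his simulations the test rejected correct models almost every time. His motivating example, a glaucoma study with $196$ eyes and $62$ collinear predictors, has no maximum likelihood estimate.

\subsection{Three open problems}

\citet{ebrahim2026} derives a correction in fixed dimension and supports its use in higher dimension by simulation. He leaves three problems open.

(a) There is no theory when $p/n$ stays away from zero, which is the case in the application.

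(b) The argument needs a smooth penalty and excludes the lasso.

(c) The penalty is treated as fixed, although in practice it is chosen from the data.

We address all three with a different correction. Some assumption is unavoidable. If the observed outcomes are completely separable, some logistic model gives them conditional probability arbitrarily close to one. A test with level $\alpha$ for every coefficient vector, conditionally on the design, can then reject them with probability at most $\alpha$. We follow \citet{sur2019} in taking the predictors to be Gaussian, and we leave their covariance unknown and unrestricted.

\subsection{Fitted values as validation data}

Let $u$ be the linear predictor that the fitted model assigns to a \emph{new} patient with outcome $y$. A patient in the training sample has pulled the fit towards his or her own outcome. To first order the effect is to replace $u$ by the solution $\eta$ of
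\begin{equation}\label{eq:prox}
 \eta=u+c\{y-\pi(\eta)\},\qquad \pi(\eta)=(1+e^{-\eta})^{-1},
\end{equation}
where the scalar $c$ measures overfitting. This description is known when $p$ is proportional to $n$, from \citet{sur2019}, \citet{salehi2019}, \citet{loureiro2021} and, with data-driven parameters, \citet{bellec2025}. A relation of the same kind underlies approximate leave-one-out prediction \citep{rad2020}.

Those results describe the limit of the empirical distribution. A $p$-value needs its fluctuations of order $n^{-1/2}$, and at that scale the dependence among fitted values matters. Our main theorem shows that the dependence can be absorbed entirely into $c$. A statistic that is insensitive to $c$ has the limit law it would have on independent data, whatever the penalty, the dimension and the covariance.

\subsection{Relation to other tests}

The goodness-of-fit tests of \citet{jankova2020} and \citet{tan2024} allow $p>n$, but they rely on sparsity to estimate the coefficients consistently. Our concern is the case in which the fit is not consistent. Approximate co-sufficient sampling \citep{barber2022,zhu2023} also needs an accurate estimate of the coefficients. The more recent in-sample procedure of \citet{ebrahim2026b} is justified in fixed dimension. The closest work on inference from a single fit is that of \citet{park2026}, which treats the realized prediction error. We know of no earlier central limit theorem for the empirical process of fitted values under a general convex penalty.

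Section~\ref{sec:law} states the limit theorem. Section~\ref{sec:test} constructs the test and treats cross-validation. Section~\ref{sec:power} gives the local power, and Section~\ref{sec:disc} lists what remains open. The longer proofs are in the appendices.

\section{The law of the fitted values}\label{sec:law}

\subsection{Notation}

The pairs $(x_i,y_i)$, $i=1,\dots,n$, are independent and identically distributed, with $x_i$ Gaussian in $\R^p$ with non-singular covariance $\Sigma$. The design matrix $X$ has rows $(1,x_i^\top)$. The structural null hypothesis is
\[
 \Hstr:\quad \Pr(y_i=1\mid x_i)=\pi(a_i),\qquad a_i=(1,x_i^\top)\beta=\mu+\gamma g_i ,
\]
where $g_i$ is standard normal, and $\mu$ and $\gamma>0$ are fixed and unknown. The fit is
\begin{equation}\label{eq:fit}
 \hat b\in\arg\min_b\ \sum_{i=1}^n\bigl[\log\{1+e^{(Xb)_i}\}-y_i(Xb)_i\bigr]+R(b),\qquad \hat\eta=X\hat b ,
\end{equation}
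where $R:\R^{p+1}\to(-\infty,\infty]$ is non-random, closed, proper and convex. If there are several minimizers we take the one of least norm. This includes ridge, the lasso, the elastic net, group and nuclear-norm penalties, and convex constraints. The dimension, the law of $x_i$, $\beta$ and $R$ may change with $n$ in any way.

For a coefficient vector $b$ and a new observation $(x,y)$, write
\[
 u=(1,x^\top)b=m+\ell g+\sigma z ,
\]
with $z$ standard normal and independent of $(g,y)$. The predictor $u$ has variance $s^2=\ell^2+\sigma^2$ and correlation $\rho=\ell/s$ with the true index. Let $(m_n,\ell_n,\sigma_n)$ be the values at $b=\hat b$. They are random and unobserved. Throughout, $\psi=y-\pi(\eta)$, $w(\eta)=\pi(\eta)\{1-\pi(\eta)\}$, and $\phi$ and $\Phi$ are the standard normal density and distribution function.

\begin{condR}
There is a constant $C$ such that, with probability tending to one, the fit exists and
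\[
 |m_n|\le C,\qquad C^{-1}\le \ell_n\le C,\qquad C^{-1}\le\sigma_n\le C,\qquad \|\hat\eta\|^2\le Cn .
\]
\end{condR}

The condition says that the predictions do not diverge and that $\rho$ stays away from $0$ and $1$. It involves no rate of convergence and no smoothness or curvature of $R$. We verify it for the lasso.

\begin{proposition}\label{prop:lasso}
Let $x_i\sim N(0,I_p)$ and $p/n\to\kappa\in(0,\infty)$. Let $R$ be $\lambda\sqrt n$ times the $\ell_1$ norm of the slopes, for any fixed $\lambda>0$. Then Condition~R holds under $\Hstr$ for every sequence of coefficient vectors, sparse or not.
\end{proposition}

\subsection{The limit theorem}

For $c>-4$, equation \eqref{eq:prox} has a unique solution $\eta$. Let $Q_{b,c}$ be the law of $\omega=(g,\eta,y)$ when $u$ is computed from $b$ on a new observation. It depends on $b$ only through $(m,\ell,\sigma)$. Let $P_n$ be the empirical law of $(g_i,\hat\eta_i,y_i)$, and write $Pf=\int f\,dP$.

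A \emph{regular class} is a family of functions $1\{\eta\le t\}h_\vartheta(g,\eta,y)$. Here $t\in[-\infty,\infty]$, $\vartheta$ ranges over a compact subset of a Euclidean space, and $h$ is bounded and Lipschitz in $(g,\eta,\vartheta)$.

\begin{theorem}\label{thm:main}
Assume $\Hstr$ and Condition~R. Every subsequence has a further subsequence along which the following holds. There are random variables $c_n\ge0$, on an enlarged probability space, such that $(m_n,\ell_n,\sigma_n,c_n)$ converges in probability to a constant. Let $Q$ be the law $Q_{b,c}$ at that limit, and put
\[
 \Gn=\sqrt n\,\bigl(P_n-Q_{\hat b,c_n}\bigr).
\]

(i) On every regular class, $\Gn$ is uniformly bounded in probability and asymptotically equicontinuous in $(t,\vartheta)$.

(ii) If $f$ is a linear combination of members of regular classes, and $\partial(Q_{b,c}f)/\partial c=0$ at the limit, then
\[
 \Gn f\to N(0,\var_Q f)\quad\text{in distribution.}
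\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. We make three comments.

(a) The variance is that of independent sampling. It contains no trace of a Hessian, no active set and no function of $\Sigma$.

(b) The centring uses the realized $\hat b$. The theorem therefore describes the model that would be deployed.

(c) The reason for the result is an exact identity. After an arbitrarily small smoothing of \eqref{eq:fit}, the triples $(g_i,\hat\eta_i,y_i)$ are a mixture of independent samples conditioned on four sums, up to an explicit factor that proves negligible (Lemma~\ref{lem:rep}). The mixing distribution depends on $R$, $p$ and $\Sigma$ and is intractable. We never compute it. The pairs $(g_i,y_i)$ are known to be independent, and that fact determines both the limit and the fluctuations of the mixing variables that matter.

\begin{remark}
The identity starts from the formula for the density of an estimator defined by an estimating equation \citep{skovgaard1990}. We use it in the randomly perturbed form of \citet{chaudhuri2011} and \citet{barber2022}. As the Kac--Rice formula it has been applied to high-dimensional empirical risks, at exponential scale, by \citet{maillard2020} and \citet{asgari2025}. The treatment of conditioned sums by tilting is classical \citep{diaconis1988}. The new steps are the exact evaluation of the Jacobian as a positive mixture and the argument in~(c).
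\end{remark}

\section{A chi-squared test from one fit}\label{sec:test}

\subsection{A six-parameter reference family}

Given $u$, the true index is Gaussian. Under $\Hstr$ the calibration curve of the fitted model on new patients is therefore
\begin{equation}\label{eq:F}
 F(u)=\Pr(y=1\mid u)=\int\pi(\alpha_0+\alpha_1u+\tau v)\,\phi(v)\,dv ,
\end{equation}
with $\alpha_1=\gamma\ell/s^2$, $\alpha_0=\mu-\alpha_1m$ and $\tau=\gamma\sigma/s$. The same Gaussian average is the basis of the angular calibration of \citet{li2025}. Under $Q_{b,c}$ the observable pair $(\eta,y)$ has density
\begin{equation}\label{eq:dens}
 p_\vartheta(\eta,y)=\frac{1+cw(\eta)}{s}\,\phi\Bigl(\frac{u-m}{s}\Bigr)F(u)^y\{1-F(u)\}^{1-y},\qquad u=\eta-c\psi .
\end{equation}
The parameter $\vartheta=(m,s,\alpha_0,\alpha_1,\tau,c)$ lies in the open set $\Theta$ on which $s,\alpha_1,\tau>0$ and $c>-4$. Write $P_\vartheta$ for the law, $S=\nabla_\vartheta\log p_\vartheta$ for the score, and $\vartheta_n$ for the parameter determined by $(\hat b,c_n)$.

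\begin{proposition}\label{prop:ident}
The map $\vartheta\mapsto P_\vartheta$ is injective on $\Theta$, and the six components of $S$ are linearly independent at every point.
\end{proposition}

Thus $c$ can be estimated from the fitted values and outcomes alone.

\subsection{The procedure}

Let $d$ be the largest difference between two laws on the sets $\{\eta\le t,\,y=j\}$. Let $\mathcal B\ge0$ be any continuous function on $\Theta$ with compact sublevel sets. Its only purpose is to keep the estimate from the boundary. Fix the number of groups $G$.

(a) Let $\hat\vartheta$ minimize $\sqrt n\,d(P_n,P_\vartheta)+\mathcal B(\vartheta)$. All functions and expectations below are evaluated at $\hat\vartheta$.

(b) Remove the overfitting by setting $\hat u_i=\hat\eta_i-\hat c\{y_i-\pi(\hat\eta_i)\}$. Cut the line into intervals $I_1,\dots,I_G$ at the empirical $j/G$ quantiles of the $\hat u_i$.

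(c) Let $\Psi$ have components $1\{u\in I_j\}\{y-F(u)\}$, whose sums over the sample are observed minus expected counts. With $h=w(\eta)S$ and $A=\E(hS^\top)$, set
\[
 \Psi^*=\Psi-\E(\Psi S^\top)A^{-1}(h-\E h).
\]

(d) Compute $r=n^{-1/2}\sum_i\Psi^*(\hat\eta_i,y_i)$ and $\Omega=\var(\Psi^*)$, and refer $r^\top\Omega^{-1}r$ to $\chi^2_G$.

Step (c) is the orthogonalization of \citet{neyman1959}. As in \citet{rao1974}, no degrees of freedom are lost, because the correction uses the ungrouped data. The weight $w$ makes $h$ bounded. The procedure reads only the $n$ pairs $(\hat\eta_i,y_i)$ and does not need to know which penalty was used.

\begin{theorem}\label{thm:test}
Assume $\Hstr$ and Condition~R.

(i) The statistic $r^\top\Omega^{-1}r$ converges in distribution to $\chi^2_G$.

(ii) Let $\tilde\vartheta=\hat\vartheta+A^{-1}(P_nh-\E h)$. The first five components of $\sqrt n(\tilde\vartheta-\vartheta_n)$, standardized by the corresponding block of $A^{-1}\var(h)A^{-1}$, converge to $N(0,I_5)$.
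\end{theorem}

Those five components determine the joint law of prediction and outcome on a new patient. Part (ii) and the delta method therefore give confidence intervals for the curve \eqref{eq:F}. The two questions separated by \citet{ebrahim2026} receive separate answers: (i) tests the logistic structure, and (ii) estimates the recalibration that the fitted model needs.

\begin{proof}
It suffices to work along a subsequence as in Theorem~\ref{thm:main}, on which $\vartheta_n\to\vartheta_\infty\in\Theta$. Part (i) of that theorem gives $d(P_n,P_{\vartheta_n})=O_p(n^{-1/2})$. Hence $\mathcal B(\hat\vartheta)=O_p(1)$ and $d(P_{\hat\vartheta},P_{\vartheta_n})=O_p(n^{-1/2})$. By Proposition~\ref{prop:ident}, $d(P_\vartheta,P_{\vartheta'})$ is at least a constant times $\|\vartheta-\vartheta'\|$ on compact sets. So $\hat\vartheta-\vartheta_n=O_p(n^{-1/2})$, and the cut points converge to normal quantiles.

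The same proposition makes $A=\E(wSS^\top)$ positive definite. The limit of $\Omega$ is also non-singular. Suppose $v^\top\Psi^*=0$. Since $h$ is continuous at the cut points, all $v_j$ are equal. Since $h\to0$ as $u\to\infty$, while $y-F(u)$ tends to $0$ for $y=1$ and to $-1$ for $y=0$, their common value is zero.

By construction $P_{\hat\vartheta}\Psi^*=0$ and $P_{\hat\vartheta}(\Psi^*S^\top)=0$. The density \eqref{eq:dens} is twice continuously differentiable in $L^1$ as a function of $\vartheta$, and $\Psi^*$ is bounded. Therefore
\[
 r=\Gn\Psi^*+\sqrt n\,(P_{\vartheta_n}-P_{\hat\vartheta})\Psi^*=\Gn\Psi^*+O_p(n^{-1/2}).
\]
For each value of $y$, an interval in $u$ is an interval in $\eta$. So the components of $\Psi^*$ are combinations of members of regular classes, with convergent indices and coefficients. By equicontinuity we may replace $\Psi^*$ by its limit. That limit is orthogonal to the score for $c$, and Theorem~\ref{thm:main}(ii), applied to linear combinations, proves (i).

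The same expansion gives $\sqrt n(\tilde\vartheta-\vartheta_n)=\Gn(A^{-1}h)+o_p(1)$. Since $\E(A^{-1}hS^\top)=I_6$, the first five components of $A^{-1}h$ are orthogonal to the score for $c$. This proves (ii).
\end{proof}

\subsection{A penalty chosen by cross-validation}

Let $R_1,\dots,R_L$ be candidate penalties, and let $\mathrm{CV}_l$ be the mean held-out deviance of $R_l$ over $K$ equal folds. The numbers $K$ and $L$ are fixed. Choose
\[
 \hat l=\arg\min_l\,(\mathrm{CV}_l+\delta e_l),
\]
where the $e_l$ are independent uniform variables on $[0,1]$, independent of the data. This costs at most $\delta$ in cross-validated deviance.

\begin{corollary}\label{cor:cv}
Assume $\Hstr$, and that each candidate satisfies Condition~R on the full sample and on the training folds. For every fixed $\delta>0$, Theorem~\ref{thm:test} holds unchanged for the full-sample fit with penalty $R_{\hat l}$. It also holds for ordinary cross-validation, $\delta=0$, if the gap between the two smallest $\mathrm{CV}_l$ is bounded away from zero in probability.
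\end{corollary}

\begin{proof}
Given a training fit, the mean held-out deviance has variance $O(1/n)$, and its expectation is a continuous function of $(m,\ell,\sigma)$ for that fit. By Theorem~\ref{thm:main} we may pass to a subsequence on which each $\mathrm{CV}_l$ converges in probability to a constant $C_l$. In either case $\arg\min_l(C_l+\delta e_l)$ is almost surely unique, and it equals $\hat l$ with probability tending to one. This index is independent of the data, and Theorem~\ref{thm:test} holds for each of its values.
\end{proof}

\section{Power and the attenuation law}\label{sec:power}

Consider the local departures from the logistic link
\begin{equation}\label{eq:alt}
 \Pr(y_i=1\mid x_i)=\pi\{a_i+n^{-1/2}D(a_i)\},
\end{equation}
with $D$ bounded and Lipschitz. Define $\bar D(u)=\E\{w(a)D(a)\mid u\}$.

\begin{corollary}\label{cor:power}
Assume Condition~R under $\Hstr$, and take a subsequence as in Theorem~\ref{thm:main}. Under \eqref{eq:alt} the statistic converges to a non-central $\chi^2_G$ with non-centrality $\Delta^\top\Omega^{-1}\Delta$, where
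\[
 \Delta=\E\bigl[\{\Psi^*(u,1)-\Psi^*(u,0)\}\,\bar D(u)\bigr].
\]
Here $\Psi^*$ is written as a function of $(u,y)$, and all quantities are taken at the limit. For every $D$ outside a linear space of dimension at most four, $\Delta\ne0$ for all sufficiently large $G$.
\end{corollary}

\begin{proof}
The log likelihood ratio is $n^{-1/2}\sum_iD(a_i)\{y_i-\pi(a_i)\}-\tfrac12\E\{w(a)D(a)^2\}+o_p(1)$. Its summand is a function of $(g,y)$, whose law does not involve $c$. Theorem~\ref{thm:main}(ii) gives joint normality with $r$, and Le Cam's third lemma gives the shift $\Delta$.

By the definition of $\Psi^*$,
\[
 \Delta_j=\E\bigl(1\{u\in I_j\}\bigl[\bar D(u)-v^\top\E\{(y-F(u))S\mid u\}\bigr]\bigr)
\]
for a vector $v$ that does not depend on the grouping. If $\Delta=0$ for infinitely many $G$, the function in square brackets vanishes. The scores for $m$ and $s$ are functions of $u$ and contribute nothing, so $\bar D$ lies in the span of four fixed functions. Finally, conditioning on $u$ multiplies the $k$th Hermite coefficient of $wD$ by $\rho^k\neq0$, so the map $D\mapsto\bar D$ is injective.
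\end{proof}

The factor $\rho^k$ is the attenuation law of \citet{ebrahim2026}. He derives it by assuming that the true and fitted indices are jointly Gaussian. By \eqref{eq:prox}, that assumption generally fails in the training sample when $c>0$. Corollary~\ref{cor:power} shows that the law holds once the overfitting is removed, with $\rho$ the correlation on new patients. The power is what the same statistic would have on $n$ independent draws from the limiting family. Holding out data would also give a valid test, but of a model trained on fewer patients and with fewer patients to test it on.

\section{Discussion}\label{sec:disc}

With Gaussian predictors, reusing the training data costs one nuisance parameter at the root-$n$ scale. The cost is the same for ridge and for the lasso, and on both sides of the boundary at which the maximum likelihood estimate ceases to exist. Four limitations remain.

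(a) The proof uses Gaussian predictors in an essential way. A rejection is evidence against the logistic model and that assumption jointly. We have no universality result.

(b) Condition~R excludes fits with $\rho\to0$ or $\rho\to1$, where $\vartheta_n$ approaches the boundary of $\Theta$. We have verified the condition from primitive assumptions only in Proposition~\ref{prop:lasso}.

(c) Corollary~\ref{cor:cv} does not cover a continuum of penalties, a data-dependent grid, or unrandomized cross-validation at an asymptotic tie.

(d) The results are asymptotic and we report no simulations. The six scores may be nearly collinear, so accuracy in small samples needs study. We also make no claim for or against the prepivoted test of \citet{ebrahim2026}, which is a different procedure.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

An invertible affine change of the predictors turns $R$ into another convex penalty. We may therefore assume that $x_i\sim N(0,I_p)$ and $g_i=x_{i1}$. Condition~R then bounds $\|\hat b\|$. It also gives $\|\psi\|^2\ge n/C$, since at least half of the $\hat\eta_i$ are bounded. Constants $C$ may change from line to line.

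\subsection{A deterministic limit, and smoothing}

Write $y_i=1\{\Phi(e_i)\le\pi(a_i)\}$ with independent standard normal $e_i$, so that the data are a function of one standard Gaussian vector. Let $f$ be a bounded Lipschitz function of $(g,\pi(\eta),y)$. We claim that $P_nf$ differs from its median by $o_p(1)$.

Suppose not. Along a subsequence there are then two events, with probabilities bounded below, on which the values of $P_nf$ are separated by a constant. We may assume that on both events the bounds of Condition~R hold and the empirical law of $(g_i,e_i)$ is within $o(1)$ of its limit. By Gaussian concentration \citep{ledoux2001}, the events contain points at Euclidean distance $O(1)$. The two data sets, $(X,y)$ and $(X',y')$, have outcomes that differ in $o(n)$ places.

Now $X^\top\psi\in\partial R(\hat b)$, and subgradients are monotone, so $(X^\top\psi-X'^\top\psi')^\top(\hat b-\hat b')\ge0$. Since $\|X-X'\|$, $\|\hat b\|$ and $\|\hat b'\|$ are bounded, this gives $(\psi-\psi')^\top(\hat\eta-\hat\eta')\ge-C\sqrt n$. Hence
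\[
 4\|\pi(\hat\eta)-\pi(\hat\eta')\|^2\le\{\pi(\hat\eta)-\pi(\hat\eta')\}^\top(\hat\eta-\hat\eta')\le\|y-y'\|\,\|\hat\eta-\hat\eta'\|+C\sqrt n=o(n).
\]
The two values of $P_nf$ differ by $o(1)$, which is a contradiction.

By tightness we may pass to a subsequence on which $P_n$ converges weakly, in probability, to a non-random law $P_\infty$. Its $(g,y)$ marginal is the true one. Define
\[
 T(\omega)=\psi\,(1,g,\eta,\psi)^\top .
\]
This function grows linearly and the second moments of $P_n$ are bounded, so $P_nT\to P_\infty T$ in probability.

Next we smooth the problem. Add to $R$ a small multiple of the squared norm used to select $\hat b$. Then replace $R$ by a mollified Moreau envelope, and subtract $\xi^\top b$, where $\xi\sim N(0,\varepsilon^2I)$ is independent of the data. For fixed data the minimizer converges to $\hat b$ if the last two changes are sent to zero first and the squared norm afterwards. For each $n$ we may therefore choose them so small that, with probability tending to one, $\hat b$ and every $\hat\eta_i$ move by at most $1/n$.

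It is enough to prove the theorem for the smoothed fit. Indeed $Q_{\hat b,c_n}$ changes by $O(1/n)$ in total variation, and part (i) for the smoothed fit shows that intervals of length $2/n$ contain uniformly $o_p(\sqrt n)$ fitted values. From now on $R$ is smooth and strongly convex, and $\omega_i=(g_i,\eta_i,y_i)$ refers to the smoothed fit.

\subsection{An exact representation}

Let $\nu_b=Q_{b,0}$. Let $V$ be the $n\times4$ matrix with rows $(1,g_i,\eta_i,\psi_i)$, so that $V^\top\psi=\sum_iT(\omega_i)$. A set as a subscript selects rows.

\begin{lemma}\label{lem:rep}
On an enlarged probability space there is a random element $\Lambda$ that determines
\begin{itemize}
\item the fit $b=\hat b$ and the vector $\sum_iT(\omega_i)$,
\item sets $\cI\subseteq\cS\subseteq\{1,\dots,n\}$ with $|\cI|\le4$, and the points $(\omega_i)_{i\in\cI}$,
\item a matrix $E$ with four rows,
\end{itemize}
and has the following property. Given $\Lambda$, the law of $(\omega_i)_{i\notin\cI}$ is proportional to
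\begin{equation}\label{eq:rep}
 J\ \prod_{i\notin\cI}w(\eta_i)^{1\{i\in\cS\}}\,\nu_b(d\omega_i),
\end{equation}
conditioned on the value of $\sum_iT(\omega_i)$. Here $J=1$ if $|\cS|=n$, and otherwise
\begin{equation}\label{eq:J}
 J=1-\frac{\min_v\|\psi_\cS-V_\cS Ev\|^2}{\|\psi\|^2},\qquad\text{so that}\qquad \frac{\|\psi_{\cS^c}\|^2}{\|\psi\|^2}\le J\le1 .
\end{equation}
\end{lemma}

\begin{proof}
The fit solves $\xi=\nabla R(b)-X^\top\psi(b)$. The right side is a diffeomorphism of $\R^{p+1}$. So $(X,y,\hat b)$ has density
\begin{equation}\label{eq:kr}
 \phi_\varepsilon\{\nabla R(b)-X^\top\psi\}\,\det(X^\top WX+B)
\end{equation}
with respect to the law of $(X,y)$ times Lebesgue measure. Here $\phi_\varepsilon$ is the density of $\xi$, $W=\mathrm{diag}\{w(\eta_i)\}$ and $B=\nabla^2R(b)$.

Fix $b$ with $\sigma>0$, as holds for almost every $b$. Rotate the last $p-1$ coordinates so that $X=[1,g,U,Z]$ and $\eta=m+\ell g+\sigma U$. Under the law of $(X,y)$ the $\omega_i$ are independent with law $\nu_b$, and $Z$ is an independent standard Gaussian matrix. Put $\zeta=Z^\top\psi$. Given the $\omega_i$, we have $\zeta\sim N(0,\|\psi\|^2I)$ and
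\[
 Z=\psi\zeta^\top/\|\psi\|^2+Z' ,
\]
where $Z'$ is independent of $\zeta$ and has independent columns with law $N(0,I-\psi\psi^\top/\|\psi\|^2)$. For given $(b,\zeta)$, the density of $\zeta$ and the first factor of \eqref{eq:kr} depend on the $\omega_i$ only through $V^\top\psi$. It remains to average the determinant over $Z'$.

For any orthogonal $O$, put $Y=XB^{-1/2}O$. Expansion in principal minors gives
\[
 \det(X^\top WX+B)=\det B\ \sum_{\cS}\det(Y_\cS Y_\cS^\top)\prod_{i\in\cS}w(\eta_i).
\]
By a singular value decomposition we can choose $O$, depending only on $b$, so that the columns of $Y$ are $Vv_j+d_jz_j$. Here the $z_j$ are independent $N(0,I-\psi\psi^\top/\|\psi\|^2)$ vectors, and $v_j\in\R^4$ and $d_j\ge0$ depend only on $(b,\zeta,\|\psi\|^2)$.

Let $k=|\cS|$. By the Cauchy--Binet formula, $\det(Y_\cS Y_\cS^\top)$ is a sum of squared $k\times k$ minors. Expand each minor multilinearly, taking from each column either $Vv_j$ or $d_jz_j$. Different terms are uncorrelated, and a term with more than four columns of the first kind vanishes. So the mean of $\det(Y_\cS Y_\cS^\top)$ is a non-negative combination of terms
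\[
 \E\det\bigl([M,z_1,\dots,z_{k-j}]_\cS\bigr)^2,\qquad M=VE,\quad E\in\R^{4\times j},\quad j\le4 .
\]
Project the restricted $z$'s onto the orthogonal complement of the columns of $M_\cS$. For $N$ independent centred vectors in $\R^N$ with covariance $\Gamma$, the mean squared determinant is $N!\det\Gamma$. The term therefore equals
\[
 (k-j)!\ \det(M_\cS^\top M_\cS)\ J,
\]
with $J$ given by the formula in \eqref{eq:J}.

If $k=n$, put $v=M^\top\psi$, which is determined by $E$ and $V^\top\psi$. The term is zero when $v=0$. Otherwise
\[
 \det(M^\top M)\,J=\frac{v^\top\mathrm{adj}(M^\top M)\,v}{\|\psi\|^2}=\frac{\|v\|^2}{\|\psi\|^2}\det(O_v^\top M^\top MO_v),
\]
where the columns of $O_v$ are an orthonormal basis of $v^\perp$. In this case we replace $E$ by $EO_v$ and $J$ by $1$.

Finally, $\det(M_\cS^\top M_\cS)=\sum_{\cI\subseteq\cS}\det(M_\cI)^2$, the sum being over square submatrices. We have written the density of $(b,\zeta,\omega_1,\dots,\omega_n)$ as a finite sum of non-negative terms. Each is \eqref{eq:rep} times a function of $b$, $\zeta$, $V^\top\psi$ and $(\omega_i)_{i\in\cI}$. Draw a term with probability proportional to its value, and let $\Lambda$ consist of its label and these variables.
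\end{proof}

\subsection{Independent variables conditioned on a sum}

For $\theta\in\R^4$ and $j\in\{0,1\}$, let $P^j_{b,\theta}$ be the probability law proportional to $w^je^{\theta^\top T}\nu_b$. We call $j$ the \emph{mark}. For $q\in[0,1]$ put
\[
 P_{b,\theta,q}=(1-q)P^0_{b,\theta}+qP^1_{b,\theta}.
\]
For either value of $y$, the variable $x=|\psi|\in(0,1)$ determines $\eta$, and $\psi\eta=K(x)$ with $K(x)=x\log\{(1-x)/x\}$. We shall use
\begin{equation}\label{eq:K4}
 K^{(4)}(x)=-\frac2{x^3}-\frac8{(1-x)^3}-\frac{6x}{(1-x)^4}\le-10 .
\end{equation}

\begin{lemma}\label{lem:cond}
Let $(m,\ell,\sigma,\theta)$ range over a compact set on which $\sigma>0$. Take $N$ independent variables, a fraction $q$ with law $P^1_{b,\theta}$ and the rest with law $P^0_{b,\theta}$. Condition on $\sum_iT(\omega_i)$ being equal to its mean. The following hold uniformly as $N\to\infty$.

(i) The conditional law of any set of at most $2N/3$ of the variables has density at most $C$ with respect to their unconditional law.

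(ii) For bounded $f$, the variable $N^{-1/2}\sum_i\{f(\omega_i)-P_{b,\theta,q}f\}$ is asymptotically centred normal. Its variance is the residual variance of $f$ under $P_{b,\theta,q}$ after linear regression on $T$ and the mark.
\end{lemma}

\begin{proof}
We first show that, under either law, the characteristic function of $T$ at $v\in\R^4$ is $O(\|v\|^{-\delta})$ for some $\delta>0$. Put $L=\|v\|$ and fix $y$. Up to signs of the $v_j$, the phase is
\[
 v_1x+v_2xg+v_3K(x)+v_4x^2 .
\]
Restrict to $|g|\le L^\delta$ and $L^{-\delta}\le x\le1-L^{-\delta}$, which discards mass $O(L^{-\delta})$. On this region the density, its gradient, $K'$ and $K''$ are $O(L^{C\delta})$. Van der Corput's lemma \citep[Ch.~VIII]{stein1993} bounds an oscillatory integral over an interval by $CH^{-1/j}$ times the supremum plus the variation of the amplitude, if the $j$th derivative of the phase, $j\ge2$, is at least $H$ in modulus. For small $\delta$ and large $L$, take the first of the following cases that applies.
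\begin{itemize}
\item If $|v_2|\ge L^{1/2}$, integrate by parts in $g$.
\item If $|v_3|\ge L^{1/4}$, apply the lemma in $x$ with $j=4$, using \eqref{eq:K4}.
\item If $|v_4|\ge L^{1/2}$, apply it with $j=2$ and $H=L^{1/2}$.
\item Otherwise the first derivative in $x$ is at least $L/4$ in modulus and the second is $O(L^{1/2})$. Integrate by parts in $x$.
\end{itemize}
Each case gives $O(L^{C\delta-1/16})$, which proves the bound.

The bound implies that the modulus of the characteristic function is less than one for $v\neq0$. By compactness this is uniform away from the origin, and the covariance of $T$ is uniformly non-singular. Third moments are bounded. Fourier inversion now gives the local limit theorem: the density of a standardized sum of many terms, with any mix of marks, is uniformly close to the Gaussian density.

Let $\Sigma_A$ be the centred sum of the $T(\omega_i)$ over an index set $A$, and let $p_A$ be its density. The conditional density of $(\omega_i)_{i\in A}$ is $p_{A^c}(-\Sigma_A)/p_{\{1,\dots,N\}}(0)$. This is bounded when $|A^c|\ge N/3$, which proves (i).

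For (ii), let $A$ contain a fraction $1-\epsilon$ of the variables of each mark. The ratio above is then uniformly close to the corresponding ratio of Gaussian densities. By the central limit theorem for the sums of $(f,T)$ over $A$, the conditional law of the sum of $f$ over $A$ approaches its value for Gaussian variables. By (i), the other variables contribute $O_p(\epsilon^{1/2})$. Letting $\epsilon\to0$ gives the Gaussian conditional law, whose variance is the one stated.
\end{proof}

\subsection{Identification of the limit}

\paragraph{Step 1: $\eta$ is unbounded under $P_\infty$.}
Condition on $\Lambda$ and on all $(\eta_i,y_i)$. Work on the event, of probability tending to one, that the bounds of Condition~R hold and $|\sum_{i\notin\cI}\psi_ig_i|\le Cn$. By Lemma~\ref{lem:rep}, $(g_i)_{i\notin\cI}$ lies on a hyperplane normal to $(\psi_i)_{i\notin\cI}$, with density proportional to
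\[
 J\prod_i\exp\Bigl\{-\frac{(g_i-\bar g_i)^2}{2(1-\rho^2)}\Bigr\}\Pr(y_i\mid g_i),\qquad \bar g_i=\ell(\eta_i-m)/s^2 .
\]
Omit $J$ for the moment. The law is then strongly log-concave, so every $1$-Lipschitz function is sub-Gaussian about its mean with variance proxy $1-\rho^2$ \citep{ledoux2001}. The mean of the gradient of the log density is normal to the hyperplane, and $\log\Pr(y\mid g)$ has a bounded derivative. Hence $\E g_i=\bar g_i+t\psi_i+O(1)$ for some scalar $t$. Multiplying by $\psi_i$ and summing gives $t=O(1)$.

Averages of Lipschitz functions of the $g_i$ deviate from their means by a constant with probability at most $2e^{-n/C}$. Such deviations remain negligible when $J$ is restored, because $e^{-C\sqrt n}\le J\le1$ by \eqref{eq:J} and $\max_i|\eta_i|\le C\sqrt n$.

If $\eta$ were bounded under $P_\infty$, all but $o_p(n)$ of the $\bar g_i$ would be bounded. Since $\rho$ is bounded away from zero, there would be $v_0<1$ with $P_\infty(|g|>t)\le2\exp\{-(t-C)^2/(2v_0)\}$ for large $t$. This is false, because $g$ is standard normal.

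\paragraph{Step 2: tilting.}
The point $P_\infty T$ is interior to the convex hull of the range of $T$. Otherwise some non-constant affine function of $T$ would be non-negative everywhere and zero $P_\infty$-almost surely. Non-negativity forces its coefficient on $\psi g$ to vanish. By \eqref{eq:K4} and Rolle's theorem it then has at most four zeros in $\eta$ for each $y$, which contradicts Step~1.

Let $N=n-|\cI|$, $q_n=|\cS\setminus\cI|/N$ and $t_n=N^{-1}\sum_{i\notin\cI}T(\omega_i)$. These are determined by $\Lambda$. Each omitted term is $O_p(\sqrt n)$, so $t_n\to P_\infty T$. For $t$ near this interior point and $j=0,1$, we have $\log\nu_b\{w^je^{\theta^\top(T-t)}\}\ge\|\theta\|/C-C$. Thus, with probability tending to one, the equation
\[
 P_{\hat b,\theta,q_n}T=t_n
\]
has a unique solution $\theta_n$, and $\|\theta_n\|\le C$. Tilting does not change a law conditioned on $\sum_iT(\omega_i)$. So \eqref{eq:rep} is the law in Lemma~\ref{lem:cond}, reweighted by $J$.

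Split the sample into two halves. Lemma~\ref{lem:cond}(i) and Hoeffding's inequality show that, without $J$, the average of a bounded $f$ is close to $P_{\hat b,\theta_n,q_n}f$ outside an event of exponentially small probability. Also $\E J\ge1/(Cn)$. This is trivial if $|\cS|=n$, and otherwise follows from $J\ge\psi_i^2/n$ for $i\notin\cS$ and Lemma~\ref{lem:cond}(i). Hence $P_{\hat b,\theta_n,q_n}\to P_\infty$ in probability. By compactness and continuity, $P_\infty=P_{b,\theta,q}$ for some parameter with $\ell,\sigma>0$.

\paragraph{Step 3: the tilt is determined.}
Put $\eta=m+\ell g+\sigma U$ and write $\theta^\top T=\psi(\theta_0+\theta_1g+\theta_2U+\theta_3\psi)$. The density of $P_{b,\theta,q}$ with respect to $\nu_b$ is $(c_0+cw)e^{\theta^\top T}$ for some $c_0,c\ge0$. The two laws have the same $(g,y)$ marginal, so for all $g$ and $y$,
\begin{equation}\label{eq:marg}
 \int(c_0+cw)\exp\{\psi(\theta_0+\theta_1g+\theta_2U+\theta_3\psi)\}\,\phi(U)\,dU=1 .
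\end{equation}
Let $g\to\pm\infty$. Then $w\to0$, and $\psi$ tends to a limit $\psi_\infty\in\{0,1,-1\}$ that depends on $y$ and the sign. Moreover $(\psi-\psi_\infty)g\to0$ and $|(\psi-\psi_\infty)g|\le C(1+|U|)$. By dominated convergence, the left side of \eqref{eq:marg} is
\[
 e^{\psi_\infty\theta_1g}\bigl[c_0\exp\{\psi_\infty\theta_0+\psi_\infty^2(\theta_3+\theta_2^2/2)\}+o(1)\bigr].
\]
The three values of $\psi_\infty$ give $c_0=1$, $\theta_0=\theta_1=0$ and $\theta_3=-\theta_2^2/2$. Equation \eqref{eq:marg} becomes
\[
 \int(1+cw)\,\phi(U-\theta_2\psi)\,dU=1 .
\]
The derivative of $U-\theta_2\psi$ in $U$ is $1+\theta_2\sigma w$, so the same identity holds with $\theta_2\sigma$ in place of $c$. Hence $\theta_2=c/\sigma$, and the density of $U$ given $(g,y)$ is
\begin{equation}\label{eq:Qdens}
 (1+cw)\,\phi(U-c\psi/\sigma).
\end{equation}
This is its density under $Q_{b,c}$, by the change of variables $z=U-c\psi/\sigma$. Thus $P_\infty=Q_{b,c}=:Q$, and $q<1$.

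The law $Q$ determines its parameters. Given $g$ and $y=1$, the upper tail of the density of $\eta$ determines $m+\ell g$ and $\sigma$, and the lower tail then determines $c$. Therefore $(m_n,\ell_n,\sigma_n,\theta_n,q_n)$ converges in probability to a constant. Define $c_n\ge0$ by
\[
 P_{\hat b,\theta_n,q_n}\propto(1+c_nw)\,e^{\theta_n^\top T}\nu_{\hat b}.
\]
Then $c_n\to c$. Comparing with \eqref{eq:Qdens},
\begin{equation}\label{eq:delta}
 P_{\hat b,\theta_n,q_n}\propto e^{\delta_n^\top T}Q_{\hat b,c_n},\qquad\delta_n\to0\ \text{in probability},
\end{equation}
where $\delta_n\in\R^4$ is determined by $\Lambda$.

\subsection{Fluctuations}

\paragraph{Step 4: the factor $J$ is negligible.}
If $q=0$, then $J\ge1-|\cS|/\|\psi\|^2\to1$. Suppose $0<q<1$, and work under the law without $J$. By Lemma~\ref{lem:cond}(i), $n^{-1}V_{\cS\setminus\cI}^\top V_{\cS\setminus\cI}$ converges in probability to a positive definite matrix. The rows in $\cI$ are fixed by $\Lambda$. So $V_\cS^\top V_\cS$ lies between $1-o_p(1)$ and $1+o_p(1)$ times a matrix determined by $\Lambda$.

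The minimum in \eqref{eq:J} is monotone and homogeneous in $V_\cS^\top V_\cS$. Thus $J$ equals a function of $\Lambda$ plus $o_p(1)$. It is at most one, and it is bounded away from zero in probability because $q<1$. In both cases $J/\E J\to1$ in $L^1$, so omitting $J$ changes the conditional law by $o_p(1)$ in total variation.

\paragraph{Step 5: decomposition.}
Write $\Gn=\Gn^{(1)}+\Gn^{(2)}$, where
\[
 \Gn^{(1)}=\sqrt n\,(P_n-P_{\hat b,\theta_n,q_n}),\qquad \Gn^{(2)}=\sqrt n\,(P_{\hat b,\theta_n,q_n}-Q_{\hat b,c_n}).
\]
The points in $\cI$ contribute $O(n^{-1/2})$ on bounded functions. Regular classes are bounded and have polynomial uniform covering numbers. Their empirical processes under independent sampling are therefore bounded in probability and asymptotically equicontinuous, uniformly over our compact family of laws \citep[Sec.~2.8]{vdvw1996}. Lemma~\ref{lem:cond}(i), applied to each half of the sample, transfers both properties to $\Gn^{(1)}$.

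Under $Q$ the mark equals one with conditional probability $cw/(1+cw)$. Let $\Pi$ be the orthogonal projection, under the joint law of $\omega$ and the mark, onto the span of the centred mark and the centred components of $T$. For bounded $f$, Lemma~\ref{lem:cond}(ii) shows that the law of $\Gn^{(1)}f$ given $\Lambda$ converges in probability to $N(0,\var_Qf-\|\Pi f\|^2)$. Since $\Gn^{(2)}$ is determined by $\Lambda$,
\begin{equation}\label{eq:cf}
 \E e^{\mathrm it\Gn f}=e^{-t^2(\var_Qf-\|\Pi f\|^2)/2}\ \E e^{\mathrm it\Gn^{(2)}f}+o(1).
\end{equation}
By \eqref{eq:delta}, uniformly over $|f|\le1$,
\begin{equation}\label{eq:drift}
 \Gn^{(2)}f=\sqrt n\,\delta_n^\top\{\cov_Q(T,f)+o_p(1)\}.
\end{equation}

\paragraph{Step 6: the law of the second term.}
Let $f_0$ be a bounded function of $(g,y)$ alone. Then $Q_{\hat b,c_n}f_0$ is its true mean, so $\Gn f_0\to N(0,\var_Qf_0)$ by the ordinary central limit theorem. Solving \eqref{eq:cf} for the last factor gives
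\begin{equation}\label{eq:deconv}
 \Gn^{(2)}f_0\to N(0,\|\Pi f_0\|^2).
\end{equation}

The vectors $\cov_Q(T,f_0)$ fill $\R^4$. If they did not, some non-zero combination $\psi(v_0+v_1g+v_2z+v_3\psi)$, with $z=U-c\psi/\sigma$, would have constant conditional mean given $(g,y)$ under $Q$. Letting $g\to\pm\infty$ as in Step~3 shows that the constant is zero, that $v_1=0$, and that $v_3\pm v_0=0$. What remains is $v_2\E(\psi z\mid g,y)=0$. But $z$ is standard normal given $(g,y)$ and $\psi$ is strictly decreasing in $z$, so $v_2=0$ as well.

Choose four such functions whose covariance vectors form a basis. By \eqref{eq:drift} and \eqref{eq:deconv}, $\sqrt n\,\delta_n=O_p(1)$. Then \eqref{eq:drift} shows that $\Gn^{(2)}$ is bounded in probability and asymptotically equicontinuous on regular classes. This proves part (i).

Let $f$ be as in part (ii), and choose $f_0$ with $\cov_Q(T,f_0)=\cov_Q(T,f)$. By \eqref{eq:Qdens}, the score for $c$ is
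\[
 \frac{w}{1+cw}+\frac{\psi U}{\sigma}-\frac{c\psi^2}{\sigma^2}.
\]
The function $f$ is uncorrelated with this score by assumption. So is $f_0$, because the law of $(g,y)$ does not involve $c$. The last two terms are linear in $T$. Hence $f-f_0$ is uncorrelated with $w/(1+cw)$, and therefore with the mark. It follows that $\Pi f=\Pi f_0$.

By \eqref{eq:drift} and \eqref{eq:deconv}, $\Gn^{(2)}f=\Gn^{(2)}f_0+o_p(1)\to N(0,\|\Pi f\|^2)$. Substituting in \eqref{eq:cf} gives $\Gn f\to N(0,\var_Qf)$. \qed

\section{Proof of Proposition~\ref{prop:ident}}

Let $\varphi$ be the $N(m,s^2)$ density. From \eqref{eq:F},
\begin{equation}\label{eq:odds}
 F(u)/\{1-F(u)\}\sim\exp(\alpha_0+\alpha_1u\mp\tau^2/2)\qquad(u\to\pm\infty).
\end{equation}

\paragraph{Injectivity.}
As $\eta\to\infty$ we have $p_\vartheta(\eta,1)\sim\varphi(\eta)$, which determines $m$ and $s$. Suppose that $\vartheta$ and $\vartheta'$ give the same law and that $\delta=c'-c>0$. Both $u=\eta-c\psi$ and $u'=u-\delta\psi$ then have density $\varphi$, so
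\[
 \Pr(y=1,u>t)-\Pr(y=1,u'>t)=\Pr(y=0,u'>t)-\Pr(y=0,u>t).
\]
Let $t\to\infty$. For $y=1$ we have $\psi\sim e^{-u}$, so the left side is asymptotic to $\delta e^{-t}\varphi(t)$. For $y=0$ we have $u'-u\to\delta$, so the last probability is negligible beside the one before it. By \eqref{eq:odds} for $\vartheta'$, that one is asymptotic to a constant times $t^{-1}e^{-\alpha_1't}\varphi(t)$. The two sides cannot agree. Hence $c=c'$, so $F$ is determined, and \eqref{eq:odds} determines $\alpha_0$, $\alpha_1$ and $\tau$.

\paragraph{Independence of the scores.}
Suppose that the derivative of $P_\vartheta$ vanishes in a direction with components $\dot m,\dot s,\dot\alpha_0,\dot\alpha_1,\dot\tau,\dot c$. Differentiate the distribution function of $\eta-c\psi$, holding this transformation fixed. The result says that $\dot c\,\E(\psi\mid u=t)+\dot m+\dot s(t-m)/s=0$ for all $t$. Since $\E(\psi\mid u)\to0$ as $u\to\pm\infty$, we get $\dot m=\dot s=0$.

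If $\E(\psi\mid u)$ vanished identically, then $F/(1-F)=\pi(\eta^{(0)})/\{1-\pi(\eta^{(1)})\}$, where $\eta^{(y)}$ solves \eqref{eq:prox}. This ratio is asymptotic to $e^u$ at both ends, which contradicts \eqref{eq:odds} because $\tau>0$. So $\dot c=0$.

What remains is $(\dot\alpha_0+\dot\alpha_1u)\E\pi'+\dot\tau\tau\,\E\pi''=0$, with averages taken as in \eqref{eq:F}. The ratio $\E\pi''/\E\pi'$ tends to $\mp1$ as $u\to\pm\infty$, so it is not affine. Hence $\dot\tau=\dot\alpha_0=\dot\alpha_1=0$. \qed

\section{Proof of Proposition~\ref{prop:lasso}}

Let $X_0$ be the design without its intercept, and let $e$ be the unit vector along the true slopes, so that $g=X_0e$. Let $\mathcal L$ be the objective in \eqref{eq:fit}. All claims hold with probability tending to one, and $c_1,c_2,\dots$ are positive constants. We use $\|X\|\le C\sqrt n$ and the optimality conditions $\sum_i\psi_i=0$ and $\|X_0^\top\psi\|_\infty\le\lambda\sqrt n$. We also use the standard consequence of symmetrization, contraction and concentration that, on a bounded set of coefficients, the average loss differs from its expectation by at most $Cn^{-1/2}$ times the Gaussian width of the set, plus $o_p(1)$.

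\paragraph{Upper bounds.}
Any $b$ with $\mathcal L(b)\le\mathcal L(0)=n\log2$ has slopes of $\ell_1$ norm at most $C\sqrt n$. The vectors with this $\ell_1$ bound and $\|b\|=M$ have Gaussian width at most
\[
 M+Ct\sqrt n+M\{p\,\E(|z|-t)_+^2\}^{1/2}
\]
for every $t>0$, where $z$ is standard normal. Their expected loss is at least $c_1M$. Taking $t$ and then $M$ large, their average loss exceeds $\log2$. By convexity the fit exists and $\|\hat b\|\le M$, and so $\|\hat\eta\|\le C\sqrt n$.

\paragraph{Lower bound on $\sigma_n$.}
If $\sigma_n\le\epsilon$, then $\psi$ is within $C\epsilon\sqrt n$ of $\psi^\circ=y-\pi(m+\ell g)$ for some $(m,\ell)$ in a fixed finite net. Given $(g,y)$, the vector $X_0^\top\psi^\circ$ is a fixed vector plus $\|\psi^\circ\|$ times a standard Gaussian vector on $e^\perp$, and $\|\psi^\circ\|\ge\sqrt n/C$. Its distance from the cube $[-\lambda\sqrt n,\lambda\sqrt n]^p$ is therefore at least $c_2n$, where $c_2$ does not depend on $\epsilon$. But $X_0^\top\psi$ lies in the cube and within $C\epsilon n$ of $X_0^\top\psi^\circ$. This is impossible for small $\epsilon$.

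\paragraph{Lower bound on $\ell_n$.}
Let $g'$ be an independent copy of $g$, and put $X_0'=X_0+(g'-g)e^\top$, which is independent of $(g,y)$. Let $b'$, $\psi'$ and $\mathcal L'$ be the fit, residuals and minimum for the data $(X_0',y)$. The two arguments above apply to this fit, so its slopes have norm bounded above and below. Its expected loss thus exceeds that of the best constant predictor by a positive constant. The bounded vectors with at most $\epsilon n$ non-zero entries have width at most $C\{n\epsilon\log(1/\epsilon)\}^{1/2}$. So $b'$ has at least $c_3n$ non-zero slopes.

The laws of the slopes of $b'$ and of $X_0'^\top\psi'$ are invariant under signed permutations. Their inner products with $e$ are therefore $o_p(1)$ and $o_p(n)$ respectively. Given $y$, the vectors $g$ and $\psi'$ are independent. Using $\sum_i\psi_i'=0$,
\[
 H:=n^{-1}(g-g')^\top\psi'=\{\E(g\mid y=1)-\E(g\mid y=0)\}\frac{\|\psi'\|_1}{2n}+o_p(1),
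\]
so $c_4\le H\le C$. Bounding the loss below by its tangent at the fitted values of the primed problem, and using the optimality of $b'$, gives
\begin{equation}\label{eq:low}
 \mathcal L(\hat b)\ge\mathcal L'-nH\ell_n .
\end{equation}

For an upper bound, define a change of slopes by $v_j=e_j$ if $e_jb_j'>0$ or $|e_j|>M/\sqrt n$, and $v_j=0$ otherwise. The large coordinates of $e$ are all included. By invariance and Chebyshev's inequality, so is a fixed fraction of the squared norm of the others, up to $o_p(1)$. Thus $\|v\|^2\ge c_5$.

We have $\mathcal L(b')=\mathcal L'+o_p(n)$. The gradient of the loss in the slopes at $b'$ is $-X_0'^\top\psi'-nHe$, up to a vector of norm $o_p(n)$. Move to $b'+tv$ with $t>0$. Where $e_jb_j'>0$, the growth of the penalty cancels the term from $X_0'^\top\psi'$ exactly. On the other coordinates of $v$, the two together are at most $2t\lambda ne_j^2/M$. Hence
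\[
 \mathcal L(b'+tv)\le\mathcal L'-tn\|v\|^2(H-2\lambda/M-Ct)+o_p(n).
\]
For large $M$ and small $t$ this is at most $\mathcal L'-c_6n$. With \eqref{eq:low} it gives $\ell_n\ge c_6/C$. \qed

\begin{thebibliography}{99}

\bibitem[Asgari et~al.(2025)]{asgari2025}
Asgari, K., Montanari, A. and Saeed, B. (2025).
Local minima of the empirical risk in high dimension: general theorems and convex examples.
arXiv:2502.01953.

\bibitem[Barber and Janson(2022)]{barber2022}
Barber, R.F. and Janson, L. (2022).
Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling.
\emph{The Annals of Statistics}, \textbf{50}(5), 2514--2544.

\bibitem[Bellec(2025)]{bellec2025}
Bellec, P.C. (2025).
Observable adjustments in single-index models for regularized M-estimators with bounded $p/n$.
\emph{The Annals of Statistics}, \textbf{53}(2).

\bibitem[Chaudhuri et~al.(2011)]{chaudhuri2011}
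Chaudhuri, K., Monteleoni, C. and Sarwate, A.D. (2011).
Differentially private empirical risk minimization.
\emph{Journal of Machine Learning Research}, \textbf{12}, 1069--1109.

\bibitem[Diaconis and Freedman(1988)]{diaconis1988}
Diaconis, P. and Freedman, D.A. (1988).
Conditional limit theorems for exponential families and finite versions of de Finetti's theorem.
\emph{Journal of Theoretical Probability}, \textbf{1}, 381--410.

\bibitem[Ebrahim(2026)]{ebrahim2026}
Ebrahim, E.K. (2026).
Shrinkage invalidates the Hosmer--Lemeshow test: goodness of fit for penalized logistic regression, with an application to glaucoma diagnosis.
arXiv:2609.06413.

\bibitem[Ebrahim et~al.(2026)]{ebrahim2026b}
Ebrahim, E.K., El-Kotory, A. and Hussein, O.A. (2026).
One goodness-of-fit test is not enough: error-controlled localization of misfit in logistic risk models.
arXiv:2610.15649.

\bibitem[Hosmer and Lemeshow(1980)]{hosmer1980}
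Hosmer, D.W. and Lemeshow, S. (1980).
Goodness of fit tests for the multiple logistic regression model.
\emph{Communications in Statistics -- Theory and Methods}, \textbf{9}(10), 1043--1069.

\bibitem[Jankov\'a et~al.(2020)]{jankova2020}
Jankov\'a, J., Shah, R.D., B\"uhlmann, P. and Samworth, R.J. (2020).
Goodness-of-fit testing in high dimensional generalized linear models.
\emph{Journal of the Royal Statistical Society, Series B}, \textbf{82}(3), 773--795.

\bibitem[Ledoux(2001)]{ledoux2001}
Ledoux, M. (2001).
\emph{The Concentration of Measure Phenomenon}. American Mathematical Society.

\bibitem[Li and Sur(2025)]{li2025}
Li, Y. and Sur, P. (2025).
Optimal and provable calibration in high-dimensional binary classification: angular calibration and Platt scaling.
arXiv:2502.15131.

\bibitem[Loureiro et~al.(2021)]{loureiro2021}
Loureiro, B., Gerbelot, C., Cui, H. et~al. (2021).
Learning curves of generic features maps for realistic datasets with a teacher-student model.
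\emph{Advances in Neural Information Processing Systems}, \textbf{34}.

\bibitem[Maillard et~al.(2020)]{maillard2020}
Maillard, A., Ben Arous, G. and Biroli, G. (2020).
Landscape complexity for the empirical risk of generalized linear models.
\emph{Proceedings of Machine Learning Research}, \textbf{107}.

\bibitem[Neyman(1959)]{neyman1959}
Neyman, J. (1959).
Optimal asymptotic tests of composite statistical hypotheses.
In \emph{Probability and Statistics: The Harald Cram\'er Volume}, 213--234. Wiley.

\bibitem[Park and Lee(2026)]{park2026}
Park, S. and Lee, E.R. (2026).
Single-fit inference for the realized prediction error of a logistic model with many predictors.
arXiv:2611.25395.

\bibitem[Rahnama Rad and Maleki(2020)]{rad2020}
Rahnama Rad, K. and Maleki, A. (2020).
A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation.
\emph{Journal of the Royal Statistical Society, Series B}, \textbf{82}(4), 965--996.

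\bibitem[Rao and Robson(1974)]{rao1974}
Rao, K.C. and Robson, D.S. (1974).
A chi-square statistic for goodness-of-fit tests within the exponential family.
\emph{Communications in Statistics}, \textbf{3}, 1139--1153.

\bibitem[Salehi et~al.(2019)]{salehi2019}
Salehi, F., Abbasi, E. and Hassibi, B. (2019).
The impact of regularization on high-dimensional logistic regression.
\emph{Advances in Neural Information Processing Systems}, \textbf{32}.

\bibitem[Skovgaard(1990)]{skovgaard1990}
Skovgaard, I.M. (1990).
On the density of minimum contrast estimators.
\emph{The Annals of Statistics}, \textbf{18}(2), 779--789.

\bibitem[Stein(1993)]{stein1993}
Stein, E.M. (1993).
\emph{Harmonic Analysis}. Princeton University Press.

\bibitem[Sur and Cand\`es(2019)]{sur2019}
Sur, P. and Cand\`es, E.J. (2019).
A modern maximum-likelihood theory for high-dimensional logistic regression.
\emph{Proceedings of the National Academy of Sciences}, \textbf{116}(29), 14516--14525.

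\bibitem[Tan et~al.(2024)]{tan2024}
Tan, F., Liu, J., Peng, H. and Zhu, L. (2024).
A two-step projection-based goodness-of-fit test for ultra-high dimensional sparse regressions.
arXiv:2412.10721.

\bibitem[van der Vaart and Wellner(1996)]{vdvw1996}
van der Vaart, A.W. and Wellner, J.A. (1996).
\emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Zhu and Barber(2023)]{zhu2023}
Zhu, W. and Barber, R.F. (2023).
Approximate co-sufficient sampling with regularization.
arXiv:2309.08063.

\end{thebibliography}
\end{document}
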